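# Optimal Relaxations of Agnostic Envy-Freeness in Multilevel Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible goods in a weighted tree whose leaves have additive utilities. Lucet, Benabbou, Beynier and Maudet showed that agnostic multilevel weighted envy-freeness up to one good (M[agno]-WEF1) cannot always be achieved. We determine how much it must be relaxed. Our results concern complete allocations, in the worst case over positive weights and additive utilities, on any given tree whose internal nodes have at least two children. We first prove that the number of goods to be removed from an envied bundle is exactly the largest number of leaves below a child of the root. We then give an exact formula for the best approximation factor when one good is removed, and a polynomial-time algorithm attaining it. On the balanced binary tree of height $h$, the two answers are $2^{h-1}$ goods and a factor $1/h$. Finally, we show that M[agno]-WEF1 allocations may fail to exist under normalized utilities, which answers an open question of Lucet et al.

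## 1 Introduction

Resources often reach their users through a hierarchy. A food charity, for instance, supplies regional branches, which supply local centres. Lucet et al. [1] model this situation by a weighted tree. The leaves have additive utilities, an internal node enjoys the total utility of its leaves, and fairness is required between siblings.

To decide whether it envies a sibling, an internal node must estimate the value of a bundle that it does not hold. Under the *pessimistic* estimate, each good counts for the lowest value that any of the node's leaves gives it. The Multilevel Weighted Round Robin (MWRR) then guarantees weighted envy-freeness up to one good [1, Theorem 4]. This estimate is weak, since one indifferent leaf cancels the claims of a whole region. The *agnostic* estimate uses the weighted average over the leaves instead.

For the agnostic estimate, the worst-case results of [1] under general additive utilities are negative. A fair allocation need not exist (Theorem 5), and MWRR guarantees no positive approximation factor, even on the balanced binary tree of height three (Theorem 7). These results do not say what the best algorithm can guarantee. In this paper, we answer this question for each tree and for the two usual relaxations: removing more goods, and allowing a multiplicative loss.

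**Related work.** Multilevel fair allocation was introduced for matroid-rank utilities in [2], and the notions studied here come from [1]. The closest positive result is due to Scarlett, Teh and Zick [6, Theorem 3.11]. For two levels, with each node weighted by its number of leaves, they obtain a $1/3$-approximation of the agnostic notion together with EF1 among all leaves. We allow any height and any weights. Deligkas et al. [7] study two levels with other estimates, and Schmidt-Kraepelin, Suksompong and Wijaya [8] study quotas in multilevel apportionment.

We reuse several known ideas. The Weighted Round Robin (WRR) and its analysis are due to Chakraborty et al. [3]; see also [4]. Favouring the agent with the most valuable remaining good is a tie-breaking rule used among leaves in [6] and [1], and we apply it at all levels. Removing one good per member of a group goes back to Conitzer et al. [9]. Finally, in the monolevel setting, WEF1 is known to be able to push a heavy agent below its proportional share, because every light agent must be served [3, 5]. Our lower bounds determine how this effect accumulates in a tree.

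**Contributions.** Fix a tree $\mathcal T$ whose internal nodes have at least two children. Let $\ell_i$ be the number of leaves below node $i$. Let $\sigma_i$ be the largest number of subtrees hanging off a path from $i$ down to a leaf. Consider complete allocations, in the worst case over weights and additive utilities.

In Section 3, we show that the number of goods that must be removed to eliminate agnostic envy is
$$r^*(\mathcal T)=\max\{\ell_j : j \text{ is a child of the root}\}.$$
The upper bound comes from simply running WRR on the leaves. Our contribution is that no algorithm does better on any tree.

In Section 4, we show that the best approximation factor for M[agno]-WEF1 is
$$\alpha^*(\mathcal T)=\min_{j,k\text{ siblings}}\frac1{\sqrt{(1+\sigma_j)(1+\sigma_k)}},$$
and that a polynomial-time variant of MWRR attains it. On the tree where MWRR has no guarantee, the optimal factor is thus $1/3$. Table 1 gives further examples.

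| Tree | $r^*$ | $\alpha^*$ |
|---|---|---|
| Balanced binary, height $h$ | $2^{h-1}$ | $1/h$ |
| Binary comb, $\ell$ leaves | $\ell-1$ | $1/\sqrt{\ell-1}$ |
| Two levels, largest groups of sizes $n_1\ge n_2$ | $n_1$ | $1/\sqrt{n_1n_2}$ |

*Table 1. Optimal guarantees under arbitrary weights.*

In Section 5, we answer negatively the existence question for normalized utilities raised in [1]. We also show that, over trees with at most $\ell$ leaves, the best factor achievable with $r$ removed goods is $\Theta(\min\{1,r/\ell\})$. The exact lower bounds above use very unequal weights, but this one holds for normalized utilities and the weights $w_i=\ell_i$.

## 2 Model

We use the model and most of the notation of [1]. There is a set $\mathcal G$ of $m$ indivisible goods.

**Hierarchical structure.** The agents are the nodes of a tree $\mathcal T$ with root $1$ and at least two leaves. For a node $i$, we denote by $\mathcal C(i)$ its children, by $\mathcal T_i$ its subtree, and by $\mathcal L(i)$ the leaves of $\mathcal T_i$. We set $\ell_i=|\mathcal L(i)|$. The ancestors of $i$ include $i$ itself. *Siblings* are distinct nodes with the same parent. Each node has a weight $w_i>0$.

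Throughout, every internal node has at least two children. This loses no generality, as an only child is compared with nobody and can be merged with its parent. We define
$$\sigma_x=0\ \text{ for a leaf }x,\qquad \sigma_i=|\mathcal C(i)|-1+\max_{c\in\mathcal C(i)}\sigma_c\ \text{ for an internal node }i.$$
By induction, $\sigma_i\le \ell_i-1$.

**Allocations.** An allocation $\pi$ gives each node a bundle, with $\pi(1)=\mathcal G$. All allocations in this paper are *complete*: the bundles of the children of an internal node $i$ partition $\pi(i)$. We write $m_i=|\pi(i)|$.

**Utility model.** Each leaf $x$ has an additive utility $u_x:2^{\mathcal G}\to\mathbb R_{\ge0}$. The utility of node $i$ is $v_i(\pi)=\sum_{x\in\mathcal L(i)}u_x(\pi(x))$. Utilities are *normalized* if $u_x(\mathcal G)=1$ for every leaf $x$. An *instance on $\mathcal T$* is a choice of weights, goods and utilities.

**Estimated utility function.** For $c\in\mathcal C(i)$, let $W(c,i)=w_c/\sum_{k\in\mathcal C(i)}w_k$. For any node $k$ of $\mathcal T_i$, let $W(k,i)$ be the product of these ratios along the path from $i$ to $k$. Then $\sum_{x\in\mathcal L(i)}W(x,i)=1$. The agnostic estimate of a bundle $S$ is
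$$\overline v_i(S)=\sum_{x\in\mathcal L(i)}W(x,i)\,u_x(S).$$

**Fairness.** The following definition covers both relaxations.

**Definition 1.** Let $\alpha\in(0,1]$ and let $r\ge1$ be an integer. An allocation $\pi$ is *$\alpha$-M[agno]-WEF$r$* if, for every ordered pair of siblings $(j,k)$, there is a set $X\subseteq\pi(k)$ with $|X|\le r$ such that
$$\frac{v_j(\pi)}{w_j}\ \ge\ \alpha\,\frac{\overline v_j(\pi(k)\setminus X)}{w_k}.$$
We omit $\alpha$ when it equals $1$.

Let $r^*(\mathcal T)$ be the least $r$ such that every instance on $\mathcal T$ has an M[agno]-WEF$r$ allocation. Let $\alpha^*(\mathcal T)$ be the supremum of the $\alpha\le 1$ such that every instance on $\mathcal T$ has an $\alpha$-M[agno]-WEF1 allocation.

**Uniform instances.** An instance is *uniform* if each leaf $x$ has the same value $\lambda_x>0$ for all goods. Node $i$ then estimates each good at $\lambda_i=\sum_{x\in\mathcal L(i)}W(x,i)\lambda_x$. We call $e_i=v_i(\pi)/\lambda_i$ the *effective size* of its bundle. The condition of Definition 1 becomes
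$$\frac{e_j}{w_j}\ \ge\ \alpha\,\frac{m_k-r}{w_k}.\tag{1}$$
Multiplying all values in $\mathcal T_i$ by a positive constant changes no effective size in $\mathcal T_i$.

**Picking sequences.** Given agents with weights $\omega_j>0$, a *WRR sequence* assigns each step to an agent minimizing $t_j/\omega_j$, where $t_j$ counts the earlier steps assigned to $j$. Ties may be broken arbitrarily. We use the analysis of [3] in the following form.

**Lemma 1 (essentially from [3]).** *Consider a WRR sequence whose steps are labelled by increasing integers in $\{1,\dots,m\}$. Let $Q_j$ be the set of steps of agent $j$, and let $Q_j^-$ be $Q_j$ without its first step, if any. For every non-increasing $b:\{1,\dots,m\}\to\mathbb R_{\ge0}$ and all agents $j,k$,*
$$\frac1{\omega_j}\sum_{s\in Q_j}b(s)\ \ge\ \frac1{\omega_k}\sum_{s\in Q_k^-}b(s).$$

*Proof.* The function $b$ is a nonnegative combination of indicators of initial segments, so it suffices to treat one segment. Suppose that it contains $q\ge1$ steps of $Q_k^-$. Just before the last of them, $t_k=q$ and $k$ is a minimizer. Hence $j$ already has at least $q\,\omega_j/\omega_k$ steps. ∎

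## 3 Removing several goods

**Theorem 1.** *For every tree $\mathcal T$, we have $r^*(\mathcal T)=\max_{j\in\mathcal C(1)}\ell_j$. The lower bound holds already for uniform instances.*

### 3.1 One good per leaf suffices

**Proposition 1.** *Every instance has an allocation in which the agnostic envy towards any node $k$ disappears after removing at most $\ell_k$ goods from $\pi(k)$.*

*Proof.* Run WRR on all leaves with weights $W(x,1)$. At each step, the selected leaf takes a favourite remaining good. Fix siblings $j,k$, and let $X$ contain the first good of each leaf of $\mathcal L(k)$ that receives one.

For $x\in\mathcal L(j)$ and $y\in\mathcal L(k)$, apply Lemma 1 with $b(s)$ the highest value that $x$ gives to a good remaining at step $s$. This yields
$$u_x(\pi(y)\setminus X)\le \frac{W(y,1)}{W(x,1)}\,u_x(\pi(x)).$$
Sum over $y$, multiply by $W(x,j)=W(x,1)/W(j,1)$, and sum over $x$. We obtain
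$$\overline v_j(\pi(k)\setminus X)\le\frac{W(k,1)}{W(j,1)}\,v_j(\pi)=\frac{w_k}{w_j}\,v_j(\pi).\qquad∎$$

### 3.2 A matching lower bound

A leaf holding fewer than $q$ goods has effective size at most $q-1$. The next lemma shows that these rounding losses can be made to add up over all leaves of a subtree. This holds for every $r$, so removing more goods at the lower levels does not prevent it.

**Lemma 2.** *Fix $r\ge1$, a node $i$, a real $\delta\in(0,1]$ and a bound $K$. There are weights for the nodes strictly below $i$, positive values $(\lambda_x)_{x\in\mathcal L(i)}$ and an integer $q_i\ge\max\{K,\ell_i\}$ with the following property. Every M[agno]-WEF$r$ allocation of fewer than $q_i$ identical goods in $\mathcal T_i$ satisfies*
$$e_i\le q_i-\ell_i+\delta.$$

*Proof.* We use induction on the height of $i$, for all $\delta$ and $K$. If $i$ is a leaf, then $e_i=m_i\le q_i-1$ for any choice of $q_i$.

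Otherwise, let $d=|\mathcal C(i)|$ and $\eta=\delta/(3d)$. Choose one child $p$, and let $D=\mathcal C(i)\setminus\{p\}$. We make the following choices, in this order.

1. Apply the induction hypothesis to each $c\in D$ with accuracy $\eta$. This gives integers $q_c\ge\ell_c$.
2. Apply it to $p$ with accuracy $\eta$, and set
$$w_p=1,\qquad w_c=\frac{q_c-\ell_c+2\eta}{q_p-r}\quad(c\in D).$$
Here we take $q_p>\max\{K,r\}$ so large that $r\,w_c\le\eta$ for all $c\in D$.
3. Set $q_i=q_p+\sum_{c\in D}q_c$.
4. Scale down the values in each $\mathcal T_c$, $c\in D$, until they are all at most $\eta\lambda_p/q_i$. This preserves the property obtained in the first step.

Consider an M[agno]-WEF$r$ allocation in $\mathcal T_i$ with $m_i<q_i$. Its restriction to the subtree of each child is also M[agno]-WEF$r$.

We claim that $m_p<q_p$. Otherwise, (1) gives, for every $c\in D$,
$$e_c\ge w_c(q_p-r)=q_c-\ell_c+2\eta.$$
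The property of $\mathcal T_c$ then forces $m_c\ge q_c$. Summing over the children gives $m_i\ge q_i$, a contradiction.

Hence $e_p\le q_p-\ell_p+\eta$. By the fourth step, the subtrees of $D$ contribute at most $\eta\lambda_p$ to $v_i(\pi)$. Moreover, $\lambda_i\ge\lambda_p/(1+\sum_{c\in D}w_c)$. Therefore
$$e_i\le(q_p-\ell_p+2\eta)\Big(1+\sum_{c\in D}w_c\Big)\le q_p-\ell_p+2\eta+\sum_{c\in D}q_pw_c,$$
where the second inequality uses $2\eta\le 1\le\ell_p$. Finally,
$$q_pw_c=(q_p-r)w_c+rw_c\le q_c-\ell_c+3\eta.$$
Thus $e_i\le q_i-\ell_i+3d\eta=q_i-\ell_i+\delta$. ∎

*Proof of Theorem 1.* The upper bound follows from Proposition 1. For the lower bound, let $1\le r<\max_{j\in\mathcal C(1)}\ell_j$. Choose a non-empty proper subset $J$ of $\mathcal C(1)$ such that $\ell_j\ge r+1$ for all $j\in J$. A single node suffices here, but Section 5 will use two. Let $Z=\mathcal C(1)\setminus J$.

Equip each $\mathcal T_j$, $j\in J$, as in Lemma 2 with $\delta=1/3$, and let $q=\sum_{j\in J}q_j$. In each $\mathcal T_z$, $z\in Z$, set all weights and values to $1$. Then $w_z=1$ and $e_z=m_z$. There are $|Z|\mu$ identical goods, and
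$$w_j=\frac{q_j-\ell_j+2/3}{\mu}\qquad(j\in J).$$
We take the integer $\mu$ so large that
$$w_j(\mu-q-r)>q_j-\ell_j+1/3\qquad\text{for all }j\in J.\tag{2}$$
Suppose that $\pi$ is M[agno]-WEF$r$.

*Step 1: the nodes of $J$ receive few goods.* Some $z\in Z$ has $m_z\le\mu$. If $m_j\ge q_j$ for some $j\in J$, then
$$\frac{m_j-r}{w_j}\ge\frac{q_j-\ell_j+1}{w_j}>\mu\ge e_z,$$
which violates (1) for the pair $(z,j)$. So $m_j<q_j$ for all $j\in J$. Consequently, some $z'\in Z$ has $m_{z'}\ge\mu-q$.

*Step 2: they are then envious.* Take any $j\in J$. Condition (1) for $(j,z')$, together with (2), gives $e_j>q_j-\ell_j+1/3$. Since $m_j<q_j$, this contradicts Lemma 2. ∎

## 4 Approximating M[agno]-WEF1

### 4.1 A corrected round robin

Fix $r\ge1$, and define
$$\kappa_i=1+\frac{\sigma_i}{r},\qquad \omega_i=w_i\sqrt{\kappa_i}.$$
We modify MWRR in two ways. First, each of the first $r$ picks of a node goes to the leaf that can gain the most from it. This will ensure that node $i$ loses at most a factor $\kappa_i$ against its own estimate. Second, the picking scores are divided by $\omega_i$ instead of $w_i$, which spreads this loss between siblings. Fairness is still measured with the original weights.

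**Algorithm 1: Corrected MWRR**

```
Input: an instance on T, an integer r ≥ 1
n_i ← 0, t_i ← 0, π(i) ← ∅ for every node i;   R ← G
while R ≠ ∅:
    i ← 1
    while i is not a leaf:
        if n_i < r:
            c ← a child of i whose subtree contains a leaf of L(i)
                with the highest value for a good of R
        else:
            c ← a child of i minimizing t_c / ω_c
        if n_i ≥ r − 1:  t_c ← t_c + 1
        n_i ← n_i + 1;   i ← c
    g ← a good of R maximizing u_i
    remove g from R and add it to π(k) for every ancestor k of i
return π
```

**Theorem 2.** *For every instance and every $r\ge1$, Algorithm 1 returns an $\alpha$-M[agno]-WEF$r$ allocation with*
$$\alpha=\min_{j,k\text{ siblings}}\frac1{\sqrt{\kappa_j\kappa_k}}.$$
*It runs in polynomial time on rational inputs.*

We number the iterations of the outer loop $s=1,\dots,m$ and call them steps. Let $a_x(s)$ be the highest value that leaf $x$ gives to a good remaining at the start of step $s$, and let
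$$b_i(s)=\sum_{x\in\mathcal L(i)}W(x,i)\,a_x(s).$$
These functions are non-increasing, and $b_i=\sum_{c\in\mathcal C(i)}W(c,i)\,b_c$ for internal $i$. Let $y(s)$ be the utility gained by the leaf that picks at step $s$.

Let $P_i$ be the set of steps passing through $i$, so that $v_i(\pi)=\sum_{s\in P_i}y(s)$. Let $F_i$ consist of the first $r-1$ steps of $P_i$, or all of them if there are fewer. For $c\in\mathcal C(i)$, let $Q_c=P_c\setminus F_i$. We need two observations.

**(A)** If $s$ is among the first $r$ steps of $P_i$, then $y(s)=\max_{x\in\mathcal L(i)}a_x(s)\ge b_i(s)$. Indeed, every node of $\mathcal T_i$ holds fewer than $r$ goods at that time, so the first rule applies all the way down from $i$.

**(B)** The sets $(Q_c)_{c\in\mathcal C(i)}$ form a WRR sequence for the weights $\omega_c$. Indeed, $t_c$ counts exactly the steps of $Q_c$. At the first counted step all scores are zero, and every later step selects a minimizer.

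Define
$$B_i=\sum_{s\in F_i}y(s)+\sum_{s\in P_i\setminus F_i}b_i(s).$$
For $c\in\mathcal C(i)$ we have $P_c\cap F_i\subseteq F_c$, so (A) gives
$$B_c\ \ge\sum_{s\in P_c\cap F_i}y(s)+\sum_{s\in Q_c}b_c(s).\tag{3}$$

**Lemma 3.** *For every node $i$, we have $B_i\le\kappa_i\,v_i(\pi)$.*

*Proof.* We use induction on the height of $i$. If $i$ is a leaf or $P_i=F_i$, then $B_i=v_i(\pi)$. Otherwise, let $d=|\mathcal C(i)|$ and $\kappa=\max_{c\in\mathcal C(i)}\kappa_c$.

Fix a child $c$ and a step $s\in P_i\setminus F_i$. The first $r$ steps of $P_i$ occur no later than $s$. By (A), each of them yields utility at least $b_c(s)$. Hence $b_c(s)\le v_i(\pi)/r$.

For each sibling $k$ of $c$, use this bound on the first step of $Q_k$. Use (B) and Lemma 1 on the other steps of $Q_k$. We obtain
$$\sum_{s\in P_i\setminus F_i}b_c(s)\le\frac{\sum_{k\in\mathcal C(i)}\omega_k}{\omega_c}\sum_{s\in Q_c}b_c(s)+\frac{d-1}{r}\,v_i(\pi).\tag{4}$$
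Moreover,
$$W(c,i)\,\frac{\sum_{k\in\mathcal C(i)}\omega_k}{\omega_c}=\sum_{k\in\mathcal C(i)}W(k,i)\sqrt{\frac{\kappa_k}{\kappa_c}}\le\sqrt{\frac{\kappa}{\kappa_c}}\le\frac{\kappa}{\kappa_c}.$$
Multiply (4) by $W(c,i)$, sum over $c$, and add $\sum_{s\in F_i}y(s)$. Using $\kappa/\kappa_c\ge1$, inequality (3) and the induction hypothesis, we get
$$B_i\le\sum_{c\in\mathcal C(i)}\frac{\kappa}{\kappa_c}B_c+\frac{d-1}r\,v_i(\pi)\le\Big(\kappa+\frac{d-1}r\Big)v_i(\pi)=\kappa_i\,v_i(\pi).\qquad∎$$

*Proof of Theorem 2.* Let $j,k$ be siblings with parent $i$. Let $X$ consist of the goods picked at the steps of $P_k\cap F_i$ and at the first step of $Q_k$. Then $|X|\le r$.

Every other good of $\pi(k)$ is picked at some step $s\in Q_k^-$, and $j$ estimates it at no more than $b_j(s)$. By Lemma 1, inequality (3) and Lemma 3,
$$\overline v_j(\pi(k)\setminus X)\le\sum_{s\in Q_k^-}b_j(s)\le\frac{\omega_k}{\omega_j}\sum_{s\in Q_j}b_j(s)\le\frac{\omega_k}{\omega_j}\,\kappa_j\,v_j(\pi)=\frac{w_k}{w_j}\sqrt{\kappa_j\kappa_k}\;v_j(\pi).$$
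This is the required inequality. Each of the $m$ steps makes polynomially many comparisons, and the scores $t_c/\omega_c$ can be compared exactly by squaring them. ∎

### 4.2 The factor is optimal on every tree

**Theorem 3.** *For every tree $\mathcal T$,*
$$\alpha^*(\mathcal T)=\min_{j,k\text{ siblings}}\frac1{\sqrt{(1+\sigma_j)(1+\sigma_k)}}.$$
*No larger factor can be guaranteed even on uniform instances.*

*Proof.* Take $r=1$, so that $\kappa_i=1+\sigma_i$. Theorem 2 shows that the stated factor is attained. Conversely, fix siblings $j,k$ and a factor $\alpha>1/\sqrt{\kappa_j\kappa_k}$. We build a uniform instance with no $\alpha$-M[agno]-WEF1 allocation.

Choose a leaf $x_j\in\mathcal L(j)$ at the end of a path attaining $\sigma_j$, and choose $x_k\in\mathcal L(k)$ similarly. The *spine* is the set of nodes that are ancestors of $x_j$ or of $x_k$. A *side node* is a node outside the spine whose parent is on the spine. There are $\sigma_j$ side nodes in $\mathcal T_j$ and $\sigma_k$ in $\mathcal T_k$. Call the others *outer*, and let $o$ be their number.

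For a small $\varepsilon>0$, the instance is as follows.

- There are $m=\kappa_j+\kappa_k+1+o$ identical goods.
- The leaves $x_j$ and $x_k$ value each good at $1$. All other leaves value it at $\varepsilon$.
- We set $w_j=\sqrt{\kappa_j}$ and $w_k=\sqrt{\kappa_k}$. Side nodes have weight $\varepsilon$, and all other nodes have weight $1$.

As $\varepsilon\to0$, we have $\lambda_c\to1$ for every spine node $c$. We can therefore choose $\varepsilon<\alpha/(2m)$ such that $\lambda_c\ge1/2$ on the spine and
$$1+\varepsilon m<\alpha\,\lambda_j\sqrt{\kappa_j\kappa_k}.\tag{5}$$

Suppose that $\pi$ is $\alpha$-M[agno]-WEF1. Every side node $z$ has a sibling on the spine, and the following two facts hold.

(i) *Node $z$ holds at most one good.* Otherwise, a spine sibling $c$ would need $v_c(\pi)/w_c\ge\alpha/(2\varepsilon)>m$. This is impossible, as $w_c\ge1$ and all values are at most $1$.

(ii) *If a sibling of $z$ holds at least two goods, then $z$ holds exactly one.* Indeed, (1) then gives $e_z>0$.

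By (i), $m_j+m_k\ge\kappa_j+\kappa_k+1\ge3$. Hence every outer side node has a spine sibling with at least two goods. By (ii), it follows that
$$m_j+m_k=\kappa_j+\kappa_k+1.$$
Thus either $m_j\le\kappa_j$ and $m_k\ge\kappa_k+1$, or the same holds with $j$ and $k$ exchanged. The construction is symmetric, and we may take $\varepsilon$ small enough that (5) also holds with $\lambda_k$ in place of $\lambda_j$. So we assume the first case.

If $x_j$ held at least two goods, then by (ii) all $\sigma_j$ side nodes of $\mathcal T_j$ would hold one. This would give $m_j\ge\sigma_j+2>\kappa_j$. Hence $x_j$ holds at most one good, and $v_j(\pi)\le1+\varepsilon m$. The fairness condition for $(j,k)$ now requires
$$\frac{1+\varepsilon m}{\sqrt{\kappa_j}}\ \ge\ \alpha\,\frac{\lambda_j\,\kappa_k}{\sqrt{\kappa_k}},$$
which contradicts (5). ∎

## 5 Normalized utilities

Our uniform instances are not normalized, and neither is the non-existence example of [1]. Lucet et al. ask whether normalization restores existence. It does not, even with two levels and five leaves.

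**Example 1.** The root has three children: a leaf $z$ of weight $5$ and two groups of weight $1$. Each group consists of a leaf of weight $3$ and a leaf of weight $1$. There are twelve ordinary goods and one special good, valued as follows.

| Leaf | Each ordinary good | Special good |
|---|---|---|
| $z$ and the leaves of weight $3$ | $1/12$ | $0$ |
| The leaves of weight $1$ | $1/240$ | $19/20$ |

Suppose that an allocation is M[agno]-WEF1. If a group held three or more ordinary goods, then $z$ would hold at most nine. It would envy that group beyond one good, since $9/5<2$. So each group holds at most two ordinary goods, and $z$ holds at least eight.

Consider a group without the special good. Its heavy leaf cannot hold two goods, since its light leaf would then hold none. The utility of the group is thus at most $1/12+1/240=7/80$. However, the group estimates each ordinary good at more than $1/16$. Its fairness condition towards $z$ therefore requires utility more than $\frac15\cdot\frac7{16}=\frac7{80}$, a contradiction.

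The special good equalizes the totals, but it can help only one group. The same device extends Theorem 1.

**Theorem 4.** *Suppose that the root of $\mathcal T$ has at least three children, two of which have more than $r\ge1$ leaves each. Then some instance on $\mathcal T$ with normalized utilities has no M[agno]-WEF$r$ allocation.*

*Proof.* Use the construction of Theorem 1, with $J$ consisting of these two children, and call its $m$ goods ordinary. Scale the values below $Z$ to $1/m$. Scale those in each $\mathcal T_j$, $j\in J$, by a common factor so that they are at most $1/m$. Add a special good, which each leaf $x$ values at $1-m\lambda_x$. The utilities are now normalized.

Let $m_i$ count only ordinary goods. The leaves below $Z$ value the special good at $0$, so Step 1 is unchanged. In Step 2, choose a node $j\in J$ that does not hold the special good. Lemma 2 applies to $\mathcal T_j$. After removing any $r$ goods from $\pi(z')$, at least $m_{z'}-r$ ordinary goods remain. We reach the same contradiction. ∎

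In particular, normalization does not lower $r^*(\mathcal T)$ when the root has at least three children and its two largest subtrees have equally many leaves. We finally restrict the weights as well.

**Theorem 5.** *Let $r\ge1$ and $N>2r$ be integers, and let $6r/(N-2r)<\alpha\le1$. There is an instance of height three with $6N$ leaves, normalized utilities and weights $w_i=\ell_i$ that has no $\alpha$-M[agno]-WEF$r$ allocation.*

*Proof.* The root has three children, called groups. Each group has $N$ leaf children, called *singles*, and one internal child, called its *block*, which has $N$ leaf children.

There are $M=N+r$ ordinary goods and one special good. A leaf in a block values each ordinary good at $1/M$ and the special good at $0$. A single values each ordinary good at $\varepsilon/M$ and the special good at $1-\varepsilon$.

Suppose that $\pi$ is $\alpha$-M[agno]-WEF$r$. Some group $k$ holds at least $M/3$ ordinary goods. Let $j\ne k$ be a group without the special good. If the block of $j$ held more than $r$ goods, then each of the $N$ singles of $j$ would need a good. This would take more than $M$ ordinary goods. Hence $v_j(\pi)\le r/M+\varepsilon$.

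The block carries half of the weight in $\mathcal T_j$. So, for every set $X$ of at most $r$ goods,
$$\overline v_j(\pi(k)\setminus X)\ge\frac{M/3-r}{2M}=\frac{N-2r}{6M}.$$
Since $w_j=w_k$, fairness requires $r+\varepsilon M\ge\alpha(N-2r)/6$. This fails for small enough $\varepsilon$. ∎

**Corollary 1.** *Over all instances with at most $\ell\ge2$ leaves, the best factor $\alpha$ for which $\alpha$-M[agno]-WEF$r$ can be guaranteed is $\Theta(\min\{1,r/\ell\})$. The same holds when utilities are normalized and $w_i=\ell_i$ for all $i$.*

*Proof.* Since $\sigma_i<\ell$, Theorem 2 guarantees the factor $r/(r+\ell)$. If $\ell<24r$, this is already a constant. Otherwise, take $N=\lfloor\ell/6\rfloor\ge4r$. By Theorem 5, no factor above $12r/N=O(r/\ell)$ can be guaranteed. ∎

## 6 Conclusion

We determined, for every tree and in the worst case over weights and additive utilities, how far agnostic envy-freeness must be relaxed. The two relaxations depend on different features of the hierarchy. Additive losses accumulate over all leaves of a subtree, whereas multiplicative losses accumulate along a single path. On balanced binary trees, exact fairness therefore requires removing linearly many goods in the number of leaves, while removing one good costs only a logarithmic factor.

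We leave open the exact factor on a given tree for $1<r<r^*(\mathcal T)$, where Theorem 2 gives a guarantee. It would also be interesting to determine both quantities on every tree under normalized utilities.
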